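\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\MF}{\mathrm{MF}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Non-mean-field free-energy bounds\\ for the hierarchical Edwards-Anderson model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the free energy of the hierarchical Edwards-Anderson model (HEA) with decay exponent $\sigma>1/2$. Castellana, Barra and Guerra proved a mean-field bound for this model, and left open whether their tighter non-mean-field bound for Dyson's ferromagnet has a spin-glass counterpart. In zero or centered Gaussian external field we prove this counterpart, with a strictly negative correction, at every temperature and for every $\sigma$. For the same fields we find its exact error as $\sigma\downarrow1/2$ at fixed total coupling variance per spin, inverse temperature included. The error is asymptotic to $(2\sigma-1)^2$ times an explicit functional of the Parisi measure, also when replica symmetry is broken, while the error of the mean-field bound is of order $2\sigma-1$. The functional is positive because of a Griffiths-type inequality for four replicas of one spin. This inequality holds for any integrable field, and yields the non-mean-field bound in such a field when the total variance is fixed and $\sigma$ is close enough to $1/2$.
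\end{abstract}

\section{Introduction}

The free energy of the mean-field (MF) Sherrington-Kirkpatrick (SK) model is given by Parisi's replica-symmetry-breaking (RSB) formula \cite{G,T}. We denote it by $P(\theta)$, where $\theta$ is the squared inverse temperature, and we call free energy the quenched log-partition function per spin. Non-mean-field (NMF) spin glasses approach this value in the Kac limit \cite{FT} and in large dimension. In zero field, Marinari, Mourrat and Parisi \cite{MMP} bound the difference by $O(z^{-1/5})$ on vertex-transitive graphs of degree $z$. At low temperature, these results give neither the sign nor the leading term of the difference. Such corrections have been studied by formal expansions \cite{GMY}.

The hierarchical Edwards-Anderson model (HEA) \cite{FJP} is the spin-glass version of Dyson's hierarchical model (DHM) \cite{D}; see \cite{RSB} for recent work on RSB in this model. Castellana, Barra and Guerra \cite[Theorem 3]{CBG} proved that its free energy satisfies
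\[
f\le P(\theta^{\MF}),\qquad \theta^{\MF}=\beta^2\sum_{l\ge1}2^{l(1-2\sigma)} .
\]
For DHM they also proved a tighter NMF bound \cite[Theorem 5]{CBG}, which accounts for part of the order-parameter fluctuations (OPF) and subtracts $\sum_l2^{-2l\sigma}$ from the sum above. That proof uses Griffiths' inequalities, and its extension to the HEA was left open. The natural analogs of the second Griffiths inequality fail for general spin glasses \cite{CUV}.

In this paper we prove the NMF bound for the HEA and compute its error. Set
\[
\theta=\beta^2\sum_{l\ge1}\big(2^{l(1-2\sigma)}-2^{-2l\sigma}\big),
\]
and let the external field be zero or centered Gaussian. Then $f<P(\theta)<P(\theta^{\MF})$ for all $\beta>0$ and $\sigma>1/2$, with a quantitative gap (Theorem \ref{thm:nmf}). Our main result, Theorem \ref{thm:exact}, concerns the limit $\sigma\downarrow1/2$ at any fixed $\theta>0$, in which $\beta^2\sim\theta(2\sigma-1)\log2$. It states that
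\begin{equation}\label{eq:intro}
f=P(\theta)-\tfrac14\,\kappa(\theta)\,\beta^4+o(\beta^4),
\end{equation}
where $\kappa(\theta)>0$ is an explicit four-replica average in the Parisi solution. The MF bound misses $f$ by order $\beta^2$. For IID fields with any integrable law we prove the upper bound in Eq.~(\ref{eq:intro}), so that $f<P(\theta)$ when $\sigma$ is close enough to $1/2$. The proof goes through a decreasing sequence of RSB bounds that starts from the one in \cite{CBG}. For zero or centered Gaussian fields and bounded $\theta$, this sequence converges to $f$ at a rate that is uniform in $\sigma$ (Theorem \ref{thm:block}).

We rely on two recent ideas. The first is the concavity theorem of Boursier, Chen, Ho, Issa and Mourrat \cite{BCHIM}. The non-strict inequality $f\le P(\theta)$ follows quickly from it, and we use it only in Theorem \ref{thm:nmf}. The second is the method of Aronow and Lopatto \cite{AL} for finite-size corrections in the SK model, whose concentration step was extended to general spin-flip invariant Hamiltonians in \cite{MMP}. Lemma \ref{lem:rate} is a discrete version of that method, and we prove it in full.

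\section{Hierarchical Edwards-Anderson Model}

\begin{defn}
The HEA Hamiltonian of $2^k$ spins $S_i=\pm1$ is given by $H_0=0$ and
\[
H_k[\vec S]=H^1_{k-1}[\vec S_1]+H^2_{k-1}[\vec S_2]-2^{-k\sigma}\sum_{1\le i<j\le2^k}J_{ij}S_iS_j .
\]
Here $\vec S_1,\vec S_2$ are the two halves of $\vec S$, and all couplings at all levels are independent standard Gaussians. Given IID copies $h_i$ of a random variable $h$, independent of the couplings, set
\[
f_k=2^{-k}\,\E\log\sum_{\vec S}\exp\Big(-\beta H_k[\vec S]+\sum_ih_iS_i\Big).
\]
\end{defn}

Throughout, $\beta>0$, $\sigma>1/2$ and $\E|h|<\infty$. The words \emph{centered Gaussian} include the case $h=0$. Since $0\le f_k-f_{k-1}\le\beta^22^{k(1-2\sigma)}/4$, the limit $f=\lim_kf_k$ exists \cite{CBG}.

A \emph{profile} on $N$ sites is a symmetric matrix $v$ with non-negative entries and zero diagonal. It describes independent centered Gaussian couplings $g_{ij}$, $i<j$, with variances $v_{ij}$. We write $u$ for the SK profile, $u_{ij}=1/N$, and $v\oplus v$ for two uncoupled copies of $v$. The profile of $-\beta H_k$ is
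\begin{equation}\label{eq:rec}
v^{(k)}=v^{(k-1)}\oplus v^{(k-1)}+\beta^22^{k(1-2\sigma)}u .
\end{equation}
Set
\[
\theta^{\MF}_k=\beta^2\sum_{l=1}^k2^{l(1-2\sigma)},\qquad d_k=\beta^2\sum_{l=1}^k2^{-2l\sigma},\qquad \theta_k=\theta_k^{\MF}-d_k .
\]
Every row of $v^{(k)}$ sums to $\theta_k$, and $v^{(k)}_{12}=d_k$. As $k\to\infty$ we have $\theta_k\to\theta$ and $\theta_k^{\MF}\to\theta^{\MF}$.

We now introduce the Parisi functional of a block of interacting spins.

\begin{defn}\label{def:P}
Take $0=m_0<m_1<\dots<m_{K+1}=1$ and $0\le x_0\le\dots\le x_K$. Put $w_a=m_{a+1}-m_a$ and $s_a=x_a-x_{a-1}$, with $x_{-1}=0$. Let $z_0,\dots,z_K$ be independent centered Gaussian vectors in $\mathbb R^N$ with covariances $s_aI$. Define
\begin{align*}
\Phi_K(g,y)&=\log\sum_{\vec S}\exp\Big(\sum_{i<j}g_{ij}S_iS_j+y\cdot\vec S\Big),\\
\Phi_{a-1}(g,y)&=\frac1{m_a}\log\E_{z_a}\exp\big(m_a\Phi_a(g,y+z_a)\big),\qquad 1\le a\le K,\\
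F(v,x)&=\frac1N\,\E\,\Phi_0(g,\vec h+z_0)-\frac{x_K}2,\qquad F(v)=F(v,0).
\end{align*}
For $\tau\ge0$ and $\mu=\sum_aw_a\delta_{q_a}$ with $0\le q_0\le\dots\le q_K\le1$, set
\[
\cP_v(\tau,\mu)=F(v,\tau q)+\frac\tau4\Big(1+\sum_aw_aq_a^2\Big),\qquad P_v(\tau)=\inf_\mu\cP_v(\tau,\mu).
\]
\end{defn}

Thus $f_k=F(v^{(k)})$. For $v=0$ we drop the subscript: $\cP(\tau,\mu)$ is the Parisi functional of the SK model in the field $h$, and $P(\tau)$ is its infimum. The function $F$ depends on $(m,x)$ only through the measure $\sum_aw_a\delta_{x_a}$. Moreover, $NF$ is \emph{additive} over groups of sites that $v$ does not couple. In particular $\cP_{v\oplus v}=\cP_v$.

Let us recall some standard facts about this recursion \cite{G}, \cite[Chapters 2--4]{P}. Start from $g$ and $X_0=\vec h+z_0$, and let $X_a=X_{a-1}+z_a$, where the law of $z_a$ is reweighted by
\[
\exp\big\{m_a[\Phi_a(g,X_a)-\Phi_{a-1}(g,X_{a-1})]\big\}.
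\]
Then draw $\vec S$ from the Boltzmann measure with couplings $g$ and fields $X_K$. With $\cG_a$ generated by $g,X_0,\dots,X_a$, put
\[
M_a=\E[\vec S\,|\,\cG_a]=\nabla_y\Phi_a(g,X_a),\qquad p_a=\E|M_a|^2/N .
\]
Since $M_a$ is a martingale, $0\le p_0\le\dots\le p_K\le1$.

The quantity $F+x_K/2$ is also the free energy of a system with states $(\vec S,\alpha)$. Here $\alpha$ is a leaf of a Ruelle cascade with parameters $m_1,\dots,m_K$, and each site feels an extra Gaussian field with covariance $x_{\alpha\wedge\alpha'}$. Let $\langle\cdot\rangle$ be the average over both replicas and disorder of this system. The tree $\cT=(\alpha^r\wedge\alpha^{r'})_{r,r'}$ has an exchangeable law that depends only on $m$, and $\alpha^1\wedge\alpha^2=a$ with probability $w_a$. Given $\cT$, the replicas are generated by copies of the above chain, which coincide up to level $\alpha^r\wedge\alpha^{r'}$ and then evolve independently.

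For a bond $e=\{i,j\}$ write $\chi_e=S_iS_j$ and $\partial_e=\partial/\partial v_{ij}$. Gaussian integration by parts gives
\begin{gather}
\partial_{x_a}F=-\tfrac12w_ap_a,\qquad N\partial_eF=\tfrac12\big(1-\langle\chi_e^1\chi_e^2\rangle\big),\label{eq:d1}\\
N\partial_e\partial_{e'}F=-\tfrac12\big\langle\chi_e^1\chi_e^2\,(\chi_{e'}^1\chi_{e'}^2-4\chi_{e'}^1\chi_{e'}^3+3\chi_{e'}^3\chi_{e'}^4)\big\rangle.\label{eq:d2}
\end{gather}
One more integration by parts shows that the third $v$-derivatives of $NF$ are bounded by a universal constant. All these derivatives are continuous up to the boundary of the parameter domain.

Let $R=\vec S^1\cdot\vec S^2/N$, and let $\langle\cdot\rangle_a$ be the average conditioned on $\alpha^1\wedge\alpha^2=a$, so that $\langle R\rangle_a=p_a$. From Eq.~(\ref{eq:d1}) we obtain
\begin{equation}\label{eq:dtau}
\partial_\tau\cP_v(\tau,\mu)=\frac14\sum_aw_a(1-2q_ap_a+q_a^2)\in\Big[\frac{1-p_K}4,\frac12\Big]
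\end{equation}
and Guerra's sum rule
\begin{equation}\label{eq:sum}
\frac{d}{dt}\cP_{v+tu}(\tau-t,\mu)=-\frac14\sum_aw_a\langle(R-q_a)^2\rangle_a .
\end{equation}
Hence, for $0\le t\le\tau$,
\begin{equation}\label{eq:guerra}
F(v+\tau u)\le\cP_{v+tu}(\tau-t,\mu)\le\cP_v(\tau,\mu).
\end{equation}
Following \cite{AL,MMP}, we show that for a large block little is lost in Eq.~(\ref{eq:guerra}), whatever its internal couplings are.

\begin{lem}\label{lem:rate}
If $h$ is centered Gaussian, then for every profile $v$ on $N$ sites and every $\tau\ge0$,
\[
P_v(\tau)\le F(v+\tau u)+5(1+\tau)N^{-1/5}.
\]
\end{lem}

\begin{proof}
Let $L=\lfloor N^{1/5}\rfloor$, $K+1=L^2$ and $w_a=L^{-2}$. We first claim that, for any profile, if $s_a\ge L^{-3}$ for $1\le a\le K$ then
\begin{equation}\label{eq:conc}
\sum_aw_a\langle(R-p_a)^2\rangle_a\le9/L .
\end{equation}

Set $B_a=\nabla_y^2\Phi_a(g,X_a)$ and $\Gamma_a=\Cov(\vec S\,|\,\cG_a)$. We have $B_K=\Gamma_K$ and
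\begin{align*}
B_{a-1}&=\E[B_a|\cG_{a-1}]+m_a\Cov(M_a|\cG_{a-1}),\\
\Gamma_{a-1}&=\E[\Gamma_a|\cG_{a-1}]+\Cov(M_a|\cG_{a-1}).
\end{align*}
By induction, $m_{a+1}\Gamma_a\preceq B_a\preceq\Gamma_a$.

Given $g$ and $X_{a-1}=y$, the density of $X_a$ at $y'$ is proportional to $\exp(m_a\Phi_a(g,y')-|y'-y|^2/2s_a)$. Integration by parts gives the first identity below. The other two follow by differentiating $\E[X_a|\cG_{a-1}]$ and $\E[M_a|\cG_{a-1}]$ with respect to $y$:
\begin{equation}\label{eq:step}
\begin{gathered}
\E[X_a|\cG_{a-1}]=X_{a-1}+s_am_aM_{a-1},\\
\Cov(X_a|\cG_{a-1})=s_a(I+s_am_aB_{a-1}),\qquad \Cov(X_a,M_a|\cG_{a-1})=s_aB_{a-1}.
\end{gathered}
\end{equation}
Let $\lambda=\|B_{a-1}\|$ be the largest eigenvalue of $B_{a-1}$. The Cauchy-Schwarz inequality along a corresponding eigenvector yields
\[
\E\big[|M_a-M_{a-1}|^2\,\big|\,\cG_{a-1}\big]\ge\frac{s_a\lambda^2}{1+s_a\lambda}\ge\lambda-L^3 .
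\]
So $b_a=\E\|B_a\|/N$ satisfies $b_a\le p_{a+1}-p_a+L^3/N$ for $a<K$. This also holds for $a=K$ with $p_{K+1}=1$, because the trace of $B_K$ is $N-|M_K|^2$. Summing, and using $L^5\le N$,
\begin{equation}\label{eq:b}
\sum_aw_ab_a\le2L^{-2}.
\end{equation}

Split $\{0,\dots,K\}$ into $L$ windows of $L$ consecutive indices. For a window $W$ let $G_W=\sum_{a\in W}w_a\,\vec S\cdot M_a$. Before reweighting, $(g,X_0,\dots,X_K)$ is a linear image of a standard Gaussian vector $\xi$. After reweighting and conditioning on $\vec S$, the density of $\xi$ is proportional to $e^{-U}$, where
\[
U(\xi)=\frac{|\xi|^2}2+\sum_aw_a\Phi_a(g,X_a)-\sum_{i<j}g_{ij}S_iS_j-X_K\cdot\vec S .
\]
Each $\Phi_a$ is jointly convex in $(g,y)$, and $\vec S\cdot M_a$ is its derivative in the direction $(0,\vec S)$. The Cauchy-Schwarz inequality for the Hessians of the $\Phi_a$ therefore gives, for every vector $\zeta$,
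\[
(\zeta\cdot\nabla_\xi G_W)^2\le\Big(\sum_{a\in W}w_a\,\vec S\cdot B_a\vec S\Big)\,\big(\zeta\cdot\nabla^2U\,\zeta\big).
\]
The Brascamp-Lieb inequality \cite{BL} states that $\Var G\le\E[\nabla G\cdot(\nabla^2U)^{-1}\nabla G]$ under such a density. Hence
\[
\E\Var(G_W|\vec S)\le N^2\sum_{a\in W}w_ab_a .
\]
For any signs $\epsilon_i$, the map $(g_{ij},X_{a,i},S_i)\mapsto(\epsilon_i\epsilon_jg_{ij},\epsilon_iX_{a,i},\epsilon_iS_i)$ preserves both the joint law and $G_W$. Thus $\E[G_W|\vec S]$ is constant, and the same bound holds for $\Var G_W$.

Now $LG_W$ is the mean of $\vec S\cdot M_{a'}$ over $a'\in W$, and $\E(\vec S\cdot(M_a-M_{a'}))^2\le N^2|p_a-p_{a'}|$. Hence, for $a\in W$,
\[
\Var(\vec S\cdot M_a/N)\le2\big(\max_Wp-\min_Wp\big)+2L^2\sum_{a'\in W}w_{a'}b_{a'} .
\]
By Eq.~(\ref{eq:b}), $\sum_aw_a\Var(\vec S\cdot M_a/N)\le6/L$. Conditioning on $\cG_a$ and on the first replica,
\[
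\langle(R-p_a)^2\rangle_a\le\Var(\vec S\cdot M_a/N)+\E\|\Gamma_a\|/N .
\]
We use $\|\Gamma_a\|\le N$ in the first window and $\|\Gamma_a\|\le L\|B_a\|$ in the others. The last term then contributes at most $3/L$ to the weighted sum, which proves Eq.~(\ref{eq:conc}).

We can now interpolate. Let $\hat x_a=aL^{-3}$ and
\[
\psi(t,q)=F\big(v+tu,(\tau-t)q+\hat x\big)+\frac{\tau-t}4\Big(1+\sum_aw_aq_a^2\Big).
\]
By Eq.~(\ref{eq:d1}), this differs from $\cP_{v+tu}(\tau-t,\mu)$ by at most $1/(2L)$. Let $\psi(t)$ be its minimum over the convex set $0\le q_0\le\dots\le q_K\le1$. The vector $p$ lies in this set, and the derivative of $\psi(t,\cdot)$ in the direction $p-q$ is
\[
-\frac{\tau-t}2\sum_aw_a(p_a-q_a)^2 .
\]
So every minimizer satisfies $q=p$ when $t<\tau$.

The function $\psi(t)$ is Lipschitz. Wherever it is differentiable in $(0,\tau)$, its derivative equals $\partial_t\psi(t,q)$ at a minimizer, and this is the right-hand side of Eq.~(\ref{eq:sum}). By Eq.~(\ref{eq:conc}), $\psi'\ge-9/(4L)$ almost everywhere. Therefore
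\[
P_v(\tau)\le\psi(0)+\frac1{2L}\le F(v+\tau u)+\frac{1+9\tau/4}L ,
\]
and $L\ge N^{1/5}/2$ concludes the proof.
\end{proof}

Keeping the lowest $n$ levels of the HEA exactly, and treating the others by RSB, we obtain the following

\begin{thm}[Block bounds]\label{thm:block}
Let $\tau_n=\theta^{\MF}-\theta^{\MF}_n$ and $\phi_n=P_{v^{(n)}}(\tau_n)$. For any law of $h$,
\[
P(\theta^{\MF})=\phi_0\ge\phi_1\ge\phi_2\ge\dots\ge f .
\]
If $h$ is centered Gaussian, then $\phi_n-f\le5(1+2\theta)\,2^{-n/5}$.
\end{thm}

\begin{proof}
Eqs.~(\ref{eq:rec}), (\ref{eq:guerra}) and additivity give $\phi_n\le\phi_{n-1}$. Let $\tilde f_n=F(v^{(n)}+\tau_nu)$. By Eq.~(\ref{eq:d1}) we have $0\le\tilde f_n-f_n\le\tau_n/4$, so $\tilde f_n\to f$. Since $\phi_n\ge\tilde f_n$ by Eq.~(\ref{eq:guerra}), the first statement follows.

Next we use the interpolation of \cite{GT}. Move linearly from two uncoupled copies of $v^{(n-1)}+\tau_{n-1}u$ to $v^{(n-1)}\oplus v^{(n-1)}+\tau_{n-1}u$. The free energies at the endpoints are $\tilde f_{n-1}$ and $\tilde f_n$. If $R_1,R_2$ are the overlaps of the two halves, the derivative is
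\[
\tfrac14\big\langle(R_1^2+R_2^2)/2-R^2\big\rangle\ge0 .
\]
Hence $\tilde f_n$ increases to $f$, and $\phi_n-f\le\phi_n-\tilde f_n$. We conclude by Lemma \ref{lem:rate} and $\tau_n\le\theta^{\MF}\le2\theta$.
\end{proof}

Simply discarding the levels above $n$ gives an error bound $\tau_n/4$, which at fixed $\theta$ is small only for $n\gg1/(2\sigma-1)$. The rate in Theorem \ref{thm:block} does not depend on $\sigma$. For $\sigma$ near $1/2$ we can therefore stop at a level where the couplings inside a block are still weak.

\section{Order-Parameter Fluctuations in Weakly Coupled Blocks}

The effect of OPF in a weakly coupled block is governed by a single coefficient. In this Section $\theta>0$ is a free parameter.

\begin{defn}
Consider four replicas $S^1,\dots,S^4$ of one spin, that is, $N=1$ in Definition \ref{def:P}, with $x=\theta q$. Let
\[
Q_{rr'}=\E[S^rS^{r'}|\cT],\qquad T=\E[S^1S^2S^3S^4|\cT],
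\]
so that $Q_{rr}=1$ and $Q_{rr'}=p_{\alpha^r\wedge\alpha^{r'}}$ for $r\ne r'$. We define
\begin{equation}\label{eq:kappa}
\kappa(\theta,\mu)=\E\big[(1-Q_{12}^2)^2-4(Q_{23}-Q_{12}Q_{13})^2+3(T-Q_{12}Q_{34})^2\big].
\end{equation}
\end{defn}

At $v=0$ the sites are independent given $\cT$. If the bonds $e,e'$ share $j\in\{0,1,2\}$ sites, Eq.~(\ref{eq:d2}) then shows that $N\partial_e\partial_{e'}F(0,x)$ equals
\[
D_j=-\tfrac12\E\big[(Q_{12}^2)^{2-j}-4Q_{23}^j(Q_{12}Q_{13})^{2-j}+3T^j(Q_{12}Q_{34})^{2-j}\big].
\]
Additivity forces $D_0$ to vanish. Expanding the squares in Eq.~(\ref{eq:kappa}), we thus have
\begin{equation}\label{eq:D}
D_0=0,\qquad\kappa=-2(D_2-2D_1).
\end{equation}

In particular, $\kappa$ depends only on the measure $\sum_aw_a\delta_{x_a}$, and it is a fixed linear combination of averaged spin products in a three-site system. Interpolate linearly between $x$ and $x'$ and integrate by parts. The diagonal terms cancel, and each of the remaining terms is bounded by a multiple of $\langle|x-x'|_{\alpha^1\wedge\alpha^2}\rangle$. So $\kappa$ changes by at most $C\sum_aw_a|x_a-x'_a|$, with $C$ universal. Any two finitely supported measures can be written with the same $m$ by repeating values. Hence
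\begin{equation}\label{eq:lip}
|\kappa(\theta,\mu)-\kappa(\theta',\mu')|\le C\big(|\theta-\theta'|+\theta\,W_1(\mu,\mu')\big),
\end{equation}
where $W_1$ is the Wasserstein distance.

Thus $\kappa(\theta,\cdot)$ extends continuously to all probability measures on $[0,1]$, and so does $\cP(\theta,\cdot)$ by Eq.~(\ref{eq:d1}). The functional $\cP(\theta,\cdot)$ is strictly convex for every deterministic field \cite{AC}, hence also after averaging over $h$. Its unique minimizer is the Parisi measure $\mu_\theta$, and we set
\[
\kappa(\theta)=\kappa(\theta,\mu_\theta),\qquad\rho(\theta)=\exp(-4\theta-2\E|h|-1).
\]

The sign of $\kappa$ is not apparent from Eq.~(\ref{eq:kappa}). It follows from a form of the second Griffiths inequality in which replicas play the role of sites. The monotonicity argument in the proof is of the kind introduced by Panchenko \cite{P05}.

\begin{lem}[Griffiths inequality for replicas]\label{lem:pos}
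For any law of $h$, any finitely supported $\mu$ and any tree $\cT$,
\begin{equation}\label{eq:griffiths}
T\ge\max\{Q_{12}Q_{34},\,Q_{13}Q_{24},\,Q_{14}Q_{23}\}.
\end{equation}
Moreover, $\kappa(\theta,\mu)\ge\E\det Q\ge\rho(\theta)^4$, where $Q=(Q_{rr'})_{r,r'\le4}$. In particular $\kappa(\theta)\ge\rho(\theta)^4$.
\end{lem}

\begin{proof}
Consider the bounded functions that are non-negative and non-decreasing on $[0,\infty)$. Let $\mathcal E$ be the even ones and $\mathcal O$ the odd ones.

A step of the chain with variance $s>0$, started at $y$, has density proportional to $A(y')e^{yy'/s}$ with $A$ even. Its endpoint $X$ has $\E[\operatorname{sign}X\mid|X|]=\tanh(y|X|/s)$. The density of $|X|$ at $r$ is proportional to $A(r)\cosh(yr/s)$. These densities have monotone likelihood ratio, so $|X|$ increases stochastically with $y\ge0$. It follows that the transition operator $\cK$ has the following properties:
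\begin{enumerate}
\item[(i)] it preserves $\mathcal E$ and $\mathcal O$;
\item[(ii)] it preserves the class of bounded odd functions that are non-negative on $[0,\infty)$;
\item[(iii)] $\cK(\varphi\,\omega)\ge(\cK\varphi)(\cK\omega)$ on $[0,\infty)$ for $\varphi\in\mathcal E$ and $\omega\in\mathcal O$.
\end{enumerate}
Property (iii) is Chebyshev's association inequality for the non-decreasing functions $\varphi(r)$ and $\omega(r)\tanh(yr/s)$ of $r=|X|$. The three properties are trivial if $s=0$, and together they are stable under composition. So they hold for the operator $\cK_{c,a}$ from level $c$ to any level $a\ge c$. In particular
\[
\Phi_a'=\cK_{a,K}\tanh\in\mathcal O,\qquad\varphi_{c,a}\equiv\cK_{c,a}\big[(\Phi_a')^2\big]\in\mathcal E,\qquad\E\,\varphi_{c,a}(X_c)=p_a .
\]

Let $\Pi_1,\Pi_2,\Pi_3$ be the three products in Eq.~(\ref{eq:griffiths}). Up to relabeling, the tree has one of two shapes, with levels $a\ge b\ge c$.

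In the first shape, replicas $1,2$ separate at level $a$, replicas $3,4$ at level $b$, and the two pairs at level $c$. By Chebyshev's inequality for $|X_c|$,
\[
T=\E[\varphi_{c,a}(X_c)\varphi_{c,b}(X_c)]\ge p_ap_b=\Pi_1\ge p_c^2=\Pi_2=\Pi_3 .
\]
In the second shape, replicas $1,2$ separate at level $a$, replica $3$ leaves them at level $b$, and replica $4$ at level $c$. By (iii), parity and Chebyshev's inequality,
\[
T=\E\big[\Phi_c'(X_c)\,\cK_{c,b}(\varphi_{b,a}\Phi_b')(X_c)\big]\ge\E\big[\Phi_c'(X_c)^2\varphi_{c,a}(X_c)\big]\ge p_cp_a=\Pi_1,
\]
while $\Pi_2=\Pi_3=p_bp_c$. In both cases $T\ge\Pi_1\ge\Pi_2=\Pi_3$. This proves Eq.~(\ref{eq:griffiths}), and also
\begin{equation}\label{eq:sq}
\sum_i(T-\Pi_i)^2\ge2(\Pi_1-\Pi_2)^2=\sum_{i<j}(\Pi_i-\Pi_j)^2 .
\end{equation}
The two outer expressions do not depend on the labeling.

By exchangeability and $D_0=0$, Eq.~(\ref{eq:kappa}) becomes
\[
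\kappa=\E\Big[1-6Q_{12}^2+8Q_{12}Q_{23}Q_{31}-3Q_{12}^2Q_{34}^2+\sum_i(T-\Pi_i)^2\Big].
\]
Exchangeability also gives
\begin{align*}
\E\det Q&=\E\big[1-6Q_{12}^2+8Q_{12}Q_{23}Q_{31}+3Q_{12}^2Q_{34}^2-6Q_{12}Q_{23}Q_{34}Q_{41}\big],\\
\E\sum_{i<j}(\Pi_i-\Pi_j)^2&=6\,\E\big[Q_{12}^2Q_{34}^2-Q_{12}Q_{23}Q_{34}Q_{41}\big].
\end{align*}
Combining these three identities with Eq.~(\ref{eq:sq}),
\[
\kappa=\E\det Q+\E\Big[\sum_i(T-\Pi_i)^2-\sum_{i<j}(\Pi_i-\Pi_j)^2\Big]\ge\E\det Q .
\]

Given $\cT$, the matrix $Q-(1-p_K)I$ is the Gram matrix of the variables $\tanh X_K^r$. Hence $\det Q\ge(1-p_K)^4$, and it remains to bound $1-p_K$. Since $0\le B_a\le1$ for one spin, Eq.~(\ref{eq:step}) shows that $X_K-h$ is the sum of a drift of size at most $\theta$ and a martingale of variance at most $\theta+\theta^2$. So $\E|X_K|\le\E|h|+2\theta+1/2$, and Jensen's inequality gives
\begin{equation}\label{eq:rho}
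1-p_K=\E\cosh^{-2}X_K\ge e^{-2\E|X_K|}\ge\rho(\theta).
\end{equation}
The bound on $\kappa(\theta)$ follows by continuity.
\end{proof}

We now compare a weakly coupled block with the SK model. Write $V(v)=N^{-1}\sum_{i\ne j}v_{ij}^2$.

\begin{lem}\label{lem:exp}
There is a universal constant $C_0\ge1$ with the following property. Let $v$ be a profile, on any number of sites, whose rows all sum to $\eta\le\theta$. For any law of $h$ and any finitely supported $\mu$,
\begin{equation}\label{eq:up}
\cP_v(\theta-\eta,\mu)+\tfrac18\kappa(\theta,\mu)V(v)\le\cP(\theta,\mu)+C_0\eta^3,
\end{equation}
and consequently
\begin{equation}\label{eq:up2}
P_v(\theta-\eta)\le P(\theta)-\tfrac18\kappa(\theta)V(v)+C_0\eta^3 .
\end{equation}
If $h$ is centered Gaussian, the left-hand side of Eq.~(\ref{eq:up}) is at least $P(\theta)-C_0\eta^3$.
\end{lem}

\begin{proof}
Fix $x=(\theta-\eta)q$. Evaluate $D_1,D_2$ at this $x$, and let $D=N\partial_eF(0,x)$. None of these numbers depends on $N$. All constants in $O(\cdot)$ below are universal.

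Fix $e=\{i,j\}$ and $t\in[0,1]$. Let $v^0$ be obtained from $tv$ by deleting all bonds that touch $i$ or $j$. The deleted variances sum to at most $2\eta$, and the third derivatives of $NF$ are bounded. Taylor's formula therefore gives
\[
N\partial_eF(tv,x)=N\partial_eF(v^0,x)+t\sum_{e'\cap e\ne\emptyset}v_{e'}\,N\partial_e\partial_{e'}F(v^0,x)+O(\eta^2).
\]
By additivity, $N\partial_eF(v^0,x)=D$ and $N\partial_e^2F(v^0,x)=D_2$. If $e'$ joins $e$ to a third site, we also delete the bonds touching that site. This changes $N\partial_e\partial_{e'}F$ by $O(\eta)$, and by additivity the resulting value is $D_1$. Hence
\begin{align*}
N\partial_eF(tv,x)&=D+t\big[D_2v_e+2D_1(\eta-v_e)\big]+O(\eta^2)\\
&=D+2tD_1\eta-\tfrac t2\,\kappa(\theta,\mu)\,v_e+O(\eta^2),
\end{align*}
where the second line uses Eqs.~(\ref{eq:D}) and (\ref{eq:lip}). Multiply by $v_e/N$, sum over $e$ using $\sum_ev_e=N\eta/2$, and integrate over $t$:
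\begin{equation}\label{eq:taylor}
F(v,x)+\tfrac18\kappa(\theta,\mu)V(v)=F(0,x)+\tfrac12D\eta+\tfrac12D_1\eta^2+O(\eta^3).
\end{equation}

The explicit terms on the right depend on $v$ only through $\eta$. We apply Eq.~(\ref{eq:taylor}) a second time, to the constant profile $\eta/(N'-1)$ on $N'$ sites. As $N'\to\infty$ this profile has $V\to0$, and by Eq.~(\ref{eq:d1}) it can be replaced by $\eta u$ at a cost $o(1)$. Subtracting the two expansions,
\[
\cP_v(\theta-\eta,\mu)+\tfrac18\kappa(\theta,\mu)V(v)=\cP_{\eta u}(\theta-\eta,\mu)+O(\eta^3)+o(1),
\]
where $u$ is the SK profile on $N'$ sites. By Eq.~(\ref{eq:guerra}), the first term on the right lies between $F(\theta u)$ and $\cP(\theta,\mu)$. This proves Eq.~(\ref{eq:up}), and letting $\mu\to\mu_\theta$ gives Eq.~(\ref{eq:up2}). For centered Gaussian $h$, Lemma \ref{lem:rate} with $v=0$ gives $F(\theta u)\ge P(\theta)-o(1)$, which is the last statement.
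\end{proof}

\section{Non-Mean-Field Bounds}

We first prove a bound valid for all $\beta$ and $\sigma$. It uses the following result \cite[Proposition 5.5]{BCHIM}. Let a group act transitively on a finite set $\mathcal I$, and let $(Y_\iota)_{\iota\in\mathcal I}$ be a centered Gaussian vector. Then $\E\log\sum_\iota e^{Y_\iota}$ is a concave function of the covariance of $Y$, on the set of covariances that are invariant under the group.

For centered Gaussian $h$, the energies of two configurations have covariance
\[
\sum_{i<j}v_{ij}S_iS_jS_i'S_j'+\E[h^2]\sum_iS_iS_i' .
\]
This is affine in $v$ and invariant under the spin flips, which act transitively. Hence $F(v)$ is concave in $v$.

\begin{thm}[Non-mean-field bound]\label{thm:nmf}
There is a universal constant $c>0$ such that, if $h$ is centered Gaussian, then for all $\beta>0$, $\sigma>1/2$ and $k\ge1$,
\[
f_k\le P\Big(\beta^2\sum_{l=1}^k2^{l(1-2\sigma)}-\beta^2\sum_{l=1}^k2^{-2l\sigma}\Big)-c\,\rho(\theta_k)^{14}\,d_k^2 .
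\]
In the thermodynamic limit,
\[
f\le P(\theta)-c\,\rho(\theta)^{14}\,\frac{\beta^4}{(2^{2\sigma}-1)^2}.
\]
\end{thm}

\begin{proof}
Let $v$ consist of many uncoupled copies of $v^{(k)}$, on $N$ sites in total, so that $F(v)=f_k$. Permuting the sites does not change $F$. By concavity, $f_k\le F(v')$ for every convex combination $v'$ of permuted copies of $v$.

Let $\pi$ be the profile equal to $1$ on the bonds $\{1,2\},\{3,4\},\dots$ and to $0$ elsewhere. Averaging $v$ over the permutations that preserve $\pi$ gives variance $d_k$ on these bonds and $(\theta_k-d_k)/(N-2)$ on all others. Averaging $v$ over all permutations gives variance $\theta_k/(N-1)$ on every bond.

Given $0\le d\le d_k$, let $v'$ be the combination of these two profiles with weights $d/d_k$ and $1-d/d_k$. It differs from $d\pi+(\theta_k-d)u$ by $O(N^{-1})$ on the bonds of $\pi$ and by $O(N^{-2})$ on the others. By Eqs.~(\ref{eq:d1}) and (\ref{eq:guerra}),
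\[
f_k\le F\big(d\pi+(\theta_k-d)u\big)+O(N^{-1})\le P_{d\pi}(\theta_k-d)+O(N^{-1}).
\]
The profile $d\pi$ has row sums $d$, and $V(d\pi)=d^2$. We use Eq.~(\ref{eq:up2}) and Lemma \ref{lem:pos}, and let $N\to\infty$. With $\rho=\rho(\theta_k)$ we obtain
\[
f_k\le P(\theta_k)-\tfrac18\rho^4d^2+C_0d^3 .
\]
Choose $d=d_k\rho^5/(16C_0)$. Since $d_k\rho\le\theta_k\rho\le1$, we have $C_0d\le\rho^4/16$, and hence $f_k\le P(\theta_k)-\rho^4d^2/16$. This is the first statement. The second follows as $k\to\infty$, because $P$ is continuous by Eq.~(\ref{eq:dtau}).
\end{proof}

The next result identifies the correction exactly. Its proof does not use concavity, and its first half holds in any field.

\begin{thm}[Exact correction]\label{thm:exact}
Fix $\theta>0$ and the law of $h$. Let $\sigma\downarrow1/2$, with $\beta$ determined by
\[
\theta=\beta^2\Big(\frac1{2^{2\sigma-1}-1}-\frac1{2^{2\sigma}-1}\Big).
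\]
For any law of $h$ with $\E|h|<\infty$,
\begin{equation}\label{eq:limsup}
\limsup_{\sigma\downarrow1/2}\frac{f-P(\theta)}{\beta^4}\le-\frac{\kappa(\theta)}4<0 .
\end{equation}
In particular, $f<P(\theta)$ for $\sigma$ close enough to $1/2$. If $h$ is centered Gaussian, then
\begin{equation}\label{eq:lim}
\lim_{\sigma\downarrow1/2}\frac{f-P(\theta)}{\beta^4}=-\frac{\kappa(\theta)}4 .
\end{equation}
\end{thm}

\begin{proof}
In this limit $\beta\to0$. Take $n=\lceil\beta^{-1/2}\rceil$, $v=v^{(n)}$ and $\eta=\theta_n\le n\beta^2$. Then $\eta^3$ and $2^{-n/5}$ are both $o(\beta^4)$. Moreover
\[
0\le\tau_n-(\theta-\eta)=\beta^2\sum_{l>n}2^{-2l\sigma}\le\beta^22^{-n},
\]
so Eq.~(\ref{eq:dtau}) gives
\begin{equation}\label{eq:phin}
\phi_n=P_v(\theta-\eta)+o(\beta^4).
\end{equation}
For a given site, there are $2^{l-1}$ sites that first share a block with it at level $l$. By dominated convergence,
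\begin{equation}\label{eq:V}
\frac{V(v)}{\beta^4}=\sum_{l=1}^n2^{l-1}\Big(\sum_{r=l}^n2^{-2r\sigma}\Big)^2\longrightarrow\sum_{l\ge1}2^{1-l}=2 .
\end{equation}
Since $f\le\phi_n$ by Theorem \ref{thm:block}, Eqs.~(\ref{eq:up2}), (\ref{eq:phin}), (\ref{eq:V}) and Lemma \ref{lem:pos} prove Eq.~(\ref{eq:limsup}).

Now let $h$ be centered Gaussian. Choose a finitely supported $\mu^\sigma$ with
\[
\cP_v(\theta-\eta,\mu^\sigma)\le P_v(\theta-\eta)+\beta^5 .
\]
By Eqs.~(\ref{eq:d1}) and (\ref{eq:dtau}), $|\cP_v(\theta-\eta,\mu)-\cP(\theta,\mu)|\le\eta$ for every $\mu$. Hence $\cP(\theta,\mu^\sigma)\to P(\theta)$. By compactness and uniqueness of the minimizer, $\mu^\sigma\to\mu_\theta$, and Eq.~(\ref{eq:lip}) gives $\kappa(\theta,\mu^\sigma)\to\kappa(\theta)$.

The rate in Theorem \ref{thm:block}, Eq.~(\ref{eq:phin}) and the last statement of Lemma \ref{lem:exp} now yield
\[
f\ge\cP_v(\theta-\eta,\mu^\sigma)-o(\beta^4)\ge P(\theta)-\tfrac18\kappa(\theta,\mu^\sigma)V(v)-o(\beta^4).
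\]
Together with Eqs.~(\ref{eq:limsup}) and (\ref{eq:V}), this proves Eq.~(\ref{eq:lim}).
\end{proof}

These results measure the gain over the MF bound. For any law of $h$, Eqs.~(\ref{eq:dtau}) and (\ref{eq:rho}) give
\[
\frac{\rho(\theta^{\MF})}4\,\frac{\beta^2}{2^{2\sigma}-1}\le P(\theta^{\MF})-P(\theta)\le\frac12\,\frac{\beta^2}{2^{2\sigma}-1}.
\]
So $P(\theta)$ is strictly smaller than the MF bound at every temperature. In the limit of Theorem \ref{thm:exact}, with $h$ centered Gaussian, the MF error $P(\theta^{\MF})-f$ is of exact order $2\sigma-1$, whereas
\[
P(\theta)-f\sim\frac{(\theta\log2)^2\,\kappa(\theta)}4\,(2\sigma-1)^2 .
\]
In particular, the factor $\beta^4$ in Theorem \ref{thm:nmf} has the right order.

If the Parisi measure is a single atom at $q$, then $q=\E\tanh^2(h+\sqrt{\theta q}\,z)$ with $z$ a standard Gaussian, and Eq.~(\ref{eq:kappa}) reduces to
\[
\kappa(\theta)=(1-q)^3(1+3q)+3\big(\E\tanh^4(h+\sqrt{\theta q}\,z)-q^2\big)^2 .
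\]
For $h=0$ and $\theta\le1$ this gives $\kappa=1$, and $P(\theta)=\log2+\theta/4$ is the annealed free energy. Theorems \ref{thm:nmf} and \ref{thm:exact} make no assumption on $\mu_\theta$, so they also cover the whole RSB region.

\section{Conclusions and Outlook}

For zero or centered Gaussian fields, we have shown that the NMF bound of \cite{CBG} carries over from DHM to the HEA, as a strict inequality, at all temperatures and for all $\sigma>1/2$. As $\sigma\downarrow1/2$ at fixed $\theta$, this bound captures the whole first-order deviation from MF theory, and the Parisi measure determines the second-order term.

For other fields, including Gaussian fields with nonzero mean, we have proved the NMF bound only for $\sigma$ close to $1/2$ at fixed $\theta$, and only the upper half of Eq.~(\ref{eq:lim}). Both the concavity argument and Lemma \ref{lem:rate} use the spin-flip symmetry of the Gaussian disorder. Whether the NMF bound for all $\sigma$ and the equality (\ref{eq:lim}) hold without that symmetry remains open.

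\end{document}
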